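# INSTANCE-OPTIMAL COMMUNICATION IN STREAMING SUBSPACE

Claude

*Autonomous unpublished manuscript*

Federated Learning in Streaming Subspace (FLSS) transmits most model updates as a few coordinates in a subspace built from earlier updates. This paper determines how much such a scheme must lose against a compressor that knows the whole sequence in advance. The updates are arbitrary vectors in the unit ball and may depend on earlier compression errors. Let $\varepsilon$ be the error of the streaming scheme, let $\delta<\varepsilon$ be the error of its competitor, and put

$$J=\frac{\log(1/\delta)}{\log(\varepsilon/\delta)} .$$

**In bits, a streaming subspace is nearly optimal on every sequence.** The competitor may be any code, nonlinear and designed for that sequence, as long as it gains nothing from the choice of coordinates. With a constant factor more memory and almost the same error, a streaming subspace loses only a constant factor, apart from the cost of its subspace coordinates. With equal memory and $\varepsilon/\delta$ above an absolute constant, it loses $O(\log 2J)$, and no online code does better. For constant $\varepsilon/\delta$, the price of not knowing the future is therefore $\Theta(\log\log(1/\varepsilon))$.

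**In full-dimensional rounds, there is a sharp threshold.** A rank-$R$ streaming subspace can compete with the best time-varying rank-$k$ subspace when $\frac{k}{R+1}+\frac{\delta^2}{\varepsilon^2}<1$. Beyond this line the loss becomes exponential in the rank. Well inside it, and for small $\varepsilon$, the optimal ratio is $\Theta\big(\frac{R+1}{R+1-k}J\big)$.

The sections are as follows:

- Section A: Earlier work and the ideas taken from it.
- Section B: The two cost models and the algorithms.
- Section C: Statements and proofs.
- Section D: The hyperparameters of the algorithms.
- Section E: Interpretation and remaining gaps.

## A RELATED WORK

### A.1 FEDERATED LEARNING

**Subspace Compression.** FedAvg (McMahan et al., 2017) exchanges a full vector in every round. LBGM (Azam et al., 2021) reuses one past gradient until an error test fails. FLSS (Anonymous; Zhang et al., 2026) keeps a rank-$R$ subspace and refreshes it periodically by a truncated SVD with an attenuation coefficient. However, its analysis assumes that the expected update already lies in the subspace. It also measures the projection error by the tail energy $\rho_R$ of an SVD taken in hindsight. Whether a streaming method can match that hindsight subspace, or whether another compressor could do much better, is left open.

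**Coding of Individual Sequences.** Ziv & Lempel (1978) compete with finite-state encoders. Linder & Lugosi (2001) and Weissman & Merhav (2002) give lossy analogues with limited delay. These results fix a reference class and let the sequence length grow, and the universal code may use far more memory than the reference. Here the competitor is chosen for the sequence and the memories are matched. Optimality up to a symmetry of the input follows the approach of Afshani et al. (2017), who use permutations.

### A.2 TRACKING A TINY SUBSPACE

**Low-rank Approximation.** Plain truncated SVD can fail badly on an adversarial stream (Ghashami & Phillips, 2014). Frequent Directions (Liberty, 2013) repairs the final approximation by shrinking singular values. Online PCA bounds the energy lost against a fixed subspace (Warmuth & Kuzmin, 2008). This has been extended to intervals (Yuan & Lamperski, 2019) and recently, for oblivious sequences, to linear memory (arXiv:2612.21107). In these results the subspace moves for free. Karnin & Liberty (2015) count directions that are added and never dropped, and Woodruff & Zhou (2026) bound the movement needed to approximate every prefix. In contrast, the benchmark here is the cheapest schedule of subspaces for the given sequence.

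**Paging.** For requests drawn from an orthonormal basis, the problem resembles paging (Sleator & Tarjan, 1985). The flushing rule below comes from Karlin et al. (1988). The old and new marks, the harmonic sum and the random-request lower bound come from Fiat et al. (1991) and Young (1991). The difficulty here is that requests overlap, carry different amounts of new information, and need only be served approximately.

**Other Borrowed Tools.** Comparing Gram–Schmidt volumes with singular values is familiar from greedy reduced bases (DeVore et al., 2013). Luo et al. (2016) combine log-determinant potentials with Frequent Directions. The two lower bounds on full rounds are related in spirit to Fotakis (2008) and Brieden et al. (2001).

## B MODELS AND ALGORITHMS

The input is a sequence $\mathbf g=(g_1,\dots,g_T)$ in the unit ball of $\mathbb R^D$. Throughout, $0<\delta<\varepsilon\le 1/2$, and $\log$ has base 2.

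### B.1 COUNTING BITS

In a *code with memory $S$*, the receiver keeps a string $z_t$ of $S$ bits between rounds, with $z_1$ fixed. Both ends share randomness $\omega$ that is independent of the input. In round $t$ the receiver reads a binary word $c_t$ from a prefix-free set determined by $(t,z_t,\omega)$. This set may consist of the empty word alone. It then computes an estimate $\hat g_t$ and the state $z_{t+1}$ from $(t,z_t,c_t,\omega)$. All maps are arbitrary measurable functions. The code is *online* if $c_t$ depends only on $g_1,\dots,g_t$ and $\omega$.

Let $U$ be a uniformly random orthogonal matrix. The benchmark is

$$\mathrm{Bit}^*_{S,\delta}(\mathbf g)=\inf\Big\{\mathbb E\sum_t|c_t|\ :\ \mathbb E\|\hat g_t-Ug_t\|^2\le\delta^2\text{ for every }t\Big\}. \tag{1}$$

The infimum is over all codes with memory $S$. The code may be designed for $\mathbf g$, and its sender knows $U$ from the start.

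Fix $\nu\in(0,1]$ and put $a=\nu\varepsilon/10$. Let $Q$ truncate each coordinate toward zero to a multiple of $a/\sqrt D$. Then

$$\|Q(x)-x\|\le a,\qquad \|Q(x)\|\le\|x\|,\qquad Q(Q(x)/2)=Q(x/2).$$

For a list $B$ of $m$ independent grid vectors, viewed as columns, define

$$\operatorname{vol}(B)=\det(B^\top B)^{1/2},\qquad \operatorname{size}(B)=D\Big(\log\frac{\operatorname{vol}(B)}{a^m}+5m\Big).$$

The empty list has volume 1 and size 0.

**Algorithm 1.** Both ends keep a list $B$, initially empty. In round $t$:

1. The sender computes $b=Q(g_t)$ and $r=\operatorname{dist}(b,\operatorname{span}B)$. One bit announces which of the next two steps applies.
2. If $r\le\varepsilon-2a$, it sends the coordinates of the projection of $b$ in the Gram–Schmidt basis of $B$, truncated to multiples of $a/\sqrt m$. The receiver outputs that point, which is $0$ if $B$ is empty.
3. Otherwise it sends $b$ as in Lemma C.2.1, and the receiver outputs $b$. Both ends append $b$ to $B$ and apply a forgetting rule.

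There are two forgetting rules.

- **Flushing.** If $\operatorname{size}(B)>S$, empty the list.
- **Attenuation**, with $\nu=1$. Mark $b$ as new and prune. While $\operatorname{size}(B)>S$, do the following: if no column is old, mark all columns old; then sweep.

To *prune*, repeatedly delete one column at distance less than $4a$ from the span of the others, until there is none. To *sweep*, visit each old column $b'$ once. If it is still present, replace it by $Q(b'/2)$ and prune.

The error in every round is at most $a+(\varepsilon-2a)+a=\varepsilon$. For Algorithm 1 we assume $S\ge1$ and

$$(S/D+3)\log(5/a)\le D,\qquad \log(4D)\le \nu D/2. \tag{2}$$

For a fixed memory per coordinate $S/D$, this holds once $D$ is large.

### B.2 COUNTING FULL ROUNDS

An *online scheme of rank $R$* chooses a subspace $P_t$ of dimension at most $R$ before seeing $g_t$. Round $t$ is *full* if $\operatorname{dist}(g_t,P_t)>\varepsilon$. In every other round, $R$ coordinates suffice.

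An offline schedule $\mathcal V$ of rank $k$ consists of subspaces $V_0=\{0\},V_1,\dots,V_T$ of dimension at most $k$. It pays for each new direction and for each update that it fails to cover:

$$\operatorname{moves}(\mathcal V)=\sum_t\big(\dim V_t-\dim(V_t\cap V_{t-1})\big),$$

$$\mathrm{Full}^*_{k,\delta}(\mathbf g)=\min_{\mathcal V}\Big[\operatorname{moves}(\mathcal V)+\#\{t:\operatorname{dist}(g_t,V_t)>\delta\}\Big].$$

**Algorithm 2.** Fix $\gamma>0$. Keep a matrix $C\succeq0$ of rank at most $R$, initially zero, and let $P_t$ be its range. The matrix changes only in a full round. In such a round, let $s$ be the $(R+1)$-th largest eigenvalue of $C+g_tg_t^\top$, with $s=0$ if its rank is at most $R$. Then set

$$C\leftarrow\frac{\gamma}{\gamma+s}\,\big(C+g_tg_t^\top-sI\big)_+ . \tag{3}$$

Here $(\cdot)_+$ sets negative eigenvalues to zero. This is the FLSS tracker with the Frequent Directions shift and with the attenuation coefficient $\sqrt{\gamma/(\gamma+s)}$.

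## C OPTIMALITY OF THE STREAMING SUBSPACE

### C.1 NOTATION

Let $h=\log(\varepsilon/\delta)$. For $1\le k\le R$, put

$$q=R+1-k,\qquad \alpha=\frac{R+1}{q}.$$

A list is *separated* if every column is at distance at least $4a$ from the span of the others. Define $v(B)=\log\big(\operatorname{vol}(B)/(4a)^m\big)$, so that $\operatorname{size}(B)=D(v(B)+7m)$. A separated list has $v(B)\ge0$.

Mutual information $\mathsf I$ and entropy $\mathsf H$ are in bits. The set of full rounds of Algorithm 2 is $\mathcal F$. Finally, put

$$c_{\rm sub}=\frac{S}{7D}\log\frac5a+2 .$$

This will bound the length of a subspace message. For fixed $S/D$ it does not depend on $D$. Condition (2) implies $D\ge20$ and $c_{\rm sub}\le D/4$.

### C.2 KEY LEMMAS

**Lemma C.2.1** *Assume (2). Suppose that the receiver knows a list of at most $S/(7D)+1$ columns. Then a grid point of norm at most 1, at distance $r\ge4a$ from their span, has a prefix-free description of at most $D(\log(r/a)+5)-4$ bits. Algorithm 1 is a code with memory $S$, and a round that uses step 2 costs at most $c_{\rm sub}$ bits. Its list always satisfies $m\log(5/a)\le D$, and hence $m\le D/6$.*

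*Proof.* See Section C.6.

**Lemma C.2.2** *Let $Y$ be the outputs of a code in (1) during an interval of rounds, and let $\Lambda$ be the expected number of bits sent in that interval. Then $\mathsf I(U;Y)\le S+\Lambda$. If the interval starts at round 1, then $\mathsf I(U;Y)\le\Lambda$.*

*Proof.* Let $z$ be the state at the start of the interval. Then $Y$ is a function of $\omega$, $z$ and the words of the interval. Since $\omega$ is independent of $U$, we have $\mathsf I(U;Y)\le\mathsf H(z\mid\omega)+\sum_t\mathsf H(c_t\mid z_t,\omega)$. Kraft's inequality bounds each summand by $\mathbb E|c_t|$. ∎

**Lemma C.2.3**

*(i) Suppose that, given $Z$, the vector $X$ is uniform on the unit sphere of a $d$-dimensional subspace, where $d\ge3$. If a function of $(Y,Z)$ estimates $X$ with mean squared error at most $\Delta^2$, then*

$$\mathsf I(X;Y\mid Z)\ge(d-1)\log(1/\Delta)-\log(2\sqrt d).$$

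*(ii) Let $A$ be a $D\times m$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_m$, whose columns are orthogonal to a subspace $E$. Let $2\le D'\le D-\dim E-m$. Suppose that each column of $UA$ can be estimated from $Y$ and the restriction $U|_E$ with mean squared error at most $\Delta^2$. Then, for $1\le p\le m$,*

$$\mathsf I(UA;Y\mid U|_E)\ge D'\sum_{i\le p}\log\frac{\sigma_i}{\Delta\sqrt{m/p}}-p\log(2\sqrt D).$$

*Proof.* See Section C.7.

The next lemma shows that a competitor must have held more information than the list occupies. The excess grows with the attenuation that the surviving columns have undergone.

**Lemma C.2.4** *Assume (2), $\nu=1$ and $h\ge40$. Let $B$ be a separated list with $m\log(5/a)\le D$. Suppose that $j$ of its columns have the form $Q(2^{-u}g_t)$ for a common $u\ge0$, and that the others have the form $Q(g_t)$. If $Y$ estimates each corresponding $Ug_t$ with mean squared error at most $\delta^2$, then*

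$$\mathsf I(U;Y)\ge\operatorname{size}(B)+\frac D{16}(mh+ju).$$

*Proof.* See Section C.8.

**Lemma C.2.5** *For every schedule $\mathcal V$ of rank $k\le R$ and every $\zeta\in(0,1]$, Algorithm 2 satisfies*

$$|\mathcal F|\ln\Big(1+\frac{\varepsilon^2}\gamma\Big)\le\alpha\Big[\operatorname{moves}(\mathcal V)\ln\frac1\zeta+\sum_{t\in\mathcal F}\ln\Big(1+\frac{\operatorname{dist}(g_t,V_t)^2+\zeta}\gamma\Big)\Big].$$

*Proof.* See Section C.9.

### C.3 THEOREMS

**Theorem C.3.1 (Instance optimality in bits)** *Assume (2). On every sequence $\mathbf g$, Algorithm 1 has memory $S$ and error at most $\varepsilon$ in every round. Its total communication is bounded as follows.*

*(a) Let $\delta\le(1-\nu)\varepsilon$ and $K=\frac4\nu\log\frac{640}\nu$. With flushing, it sends at most*

$$3K\cdot\mathrm{Bit}^*_{\lfloor S/(2K)\rfloor,\,\delta}(\mathbf g)+c_{\rm sub}T\quad\text{bits}.$$

*(b) Let $\delta\le2^{-40}\varepsilon$. With attenuation, it sends at most*

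$$400\ln(2J)\cdot\mathrm{Bit}^*_{S,\delta}(\mathbf g)+c_{\rm sub}T\quad\text{bits}.$$

*Proof.* See Section C.10.1.

**Theorem C.3.2 (No online code does better)** *Let $\delta\le\varepsilon/2$, $64\le J\le D$ and $S\ge JD\log(4/\delta)$. Consider any online code with memory $S$ whose mean squared error is at most $\varepsilon^2$ in every round of every input. For all large $T$, there is a sequence on which it sends in expectation at least*

$$\frac{\ln J}{68}\,\mathrm{Bit}^*_{S,\delta}(\mathbf g)+\frac D4\,T\quad\text{bits}.$$

*Proof.* See Section C.10.2.

Since $c_{\rm sub}\le D/4$, this matches Theorem C.3.1(b) up to an absolute constant.

**Theorem C.3.3 (Full rounds)** *On every sequence, Algorithm 2 satisfies the following bounds.*

*(a) If $\alpha\delta^2\le(1-\nu)\varepsilon^2$ and $\gamma=2\varepsilon^2/\nu$, then*

$$|\mathcal F|\le\frac{4\alpha}{\nu^2}\ln\frac{4\alpha}{\nu\varepsilon^2}\cdot\mathrm{Full}^*_{k,\delta}(\mathbf g).$$

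*(b) If $\delta\le\varepsilon/(4\alpha)$ and $\gamma=\varepsilon\delta$, then $|\mathcal F|\le4\alpha J\cdot\mathrm{Full}^*_{k,\delta}(\mathbf g)$.*

*Proof.* See Section C.10.3.

**Theorem C.3.4 (The threshold and the ratio are optimal)** *Let $D\ge2R$. Consider any online scheme of rank $R$, possibly randomized and with unlimited side memory.*

*(a) If $1<\beta<\alpha\delta^2/\varepsilon^2$, then updates that depend on $P_t$ can make all $T$ rounds full, while*

$$\mathrm{Full}^*_{k,\delta}(\mathbf g)\le k+T\exp\Big(-\frac q2(\beta-1-\ln\beta)\Big).$$

*(b) Let $\varepsilon\le1/(16\alpha)$ and $\delta\le\varepsilon/(4\alpha)$. Then there are fixed sequences on which the expected number of full rounds is arbitrarily large and is at least $\frac{\alpha J}{400}\mathrm{Full}^*_{k,\delta}(\mathbf g)$.*

*Proof.* See Section C.10.4.

To see the threshold, fix $\varepsilon$ and $\delta$, and let $R\to\infty$ with $k/R\to\kappa<1$. The optimal ratio stays bounded if $\kappa+\delta^2/\varepsilon^2<1$. It is at least $e^{\Omega(R)}$ if $\kappa+\delta^2/\varepsilon^2>1$.

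### C.4 COROLLARIES

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $[g_1,\dots,g_T]$. Let $\rho_k=\sum_{r>k}\sigma_r^2/\sum_r\sigma_r^2$ be the hindsight quantity used by FLSS.

**Corollary C.4.1** *With $\gamma=2\varepsilon^2/\nu$, Algorithm 2 satisfies, simultaneously for all $1\le k\le R$,*

$$|\mathcal F|\le(1+\nu)\,\alpha\,\frac{\rho_k\sum_t\|g_t\|^2}{\varepsilon^2}+\frac{4\alpha k}\nu\ln\frac{4\alpha}{\nu\varepsilon^2}. \tag{4}$$

*For $D>R$ and updates that may depend on $P_t$, no online scheme achieves a leading coefficient below $\alpha$ with an additive term independent of $T$.*

*Proof.* See Section C.11.1.

**Corollary C.4.2** *Let $F$ be an average of $L$-smooth, possibly nonconvex client losses, with $F\ge F^*$. Run FedAvg with uniformly sampled clients, $\tau$ local steps of size $\eta$, and unbiased stochastic gradients of norm at most $G$. Write the averaged update as $\eta\tau G\,g_t$ and pass $g_t$ to Algorithm 2. Apply the update exactly in full rounds, and apply its projection onto $P_t$ otherwise. Then Theorem C.3.3 and (4) hold on every sample path, and*

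$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le\frac{2(F(w_1)-F^*)}{\eta\tau T}+L\eta\tau G^2+(L\eta\tau+\varepsilon)^2G^2 .$$

*Proof.* See Section C.11.2.

### C.5 DISCUSSION ON THE BENCHMARK

Some symmetry is needed in (1), because a receiver built for a single sequence needs no communication. The rotation hides only the orientation, so the competitor still knows every inner product $\langle g_s,g_t\rangle$. Any compressor with memory $S$ and error $\delta$ whose performance is invariant under rotations sends at least $\mathrm{Bit}^*_{S,\delta}(\mathbf g)$ bits in expectation. This includes every quantizer, sketch or learned predictor that is applied after a shared random rotation. Gains from sparsity in a special basis, or from the matrix shape of a layer, are outside the comparison.

Memory is counted between rounds, for both Algorithm 1 and its competitor. In a training loop, both are evaluated on the updates that actually occur.

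In Corollary C.4.2 the server must test the norm of the averaged residual. A fresh shared Gaussian sketch with $O(\log(T/p))$ rows estimates all these norms within 10%, with probability $1-p$. On that event, triggering at $1.1\varepsilon$ keeps every error below $1.25\varepsilon$. The bounds on $|\mathcal F|$ are unchanged, since they use only that each full round has residual above $\varepsilon$.

### C.6 PROOF OF LEMMA C.2.1

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$, and $\sqrt{2\pi e}<4.2$. Place a cube around each point of the grid $(a/\sqrt d)\mathbb Z^d$ and compare volumes. This shows that a ball of radius $x$ contains at most $\big(4.2(x/a+1/2)\big)^d$ grid points.

Let the known list have $m$ columns. The point $b$ is described in three parts.

- The truncated projection $y$ of step 2 takes at most $m\log(5/a)+1$ bits.
- The integer $\ell=\lceil\log(r/4a)\rceil\ge0$ takes at most $\log(5/a)$ bits in unary.
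- Since $\|b-y\|\le(4\cdot2^\ell+1)a$, at most $(23.1\cdot2^\ell)^D$ candidates remain. The index of $b$ takes at most $D(\log(r/a)+3.6)+1$ bits.

By (2), $(m+2)\log(5/a)\le D$. The total is therefore at most $D(\log(r/a)+4.6)$, and $0.4D\ge4$.

Between rounds, every Gram–Schmidt residual of $B$ is at least $4a$, and $\operatorname{size}(B)\le S$. Hence $m\le S/(7D)$ between rounds, and $m$ is at most one larger within a round. This gives the bounds on $m$ and on step 2.

Describing the columns one after another takes at most $\operatorname{size}(B)$ bits, with the four spare bits per column holding the marks and the end of the list. So the state fits in $S$ bits. The attenuation loop ends, because an old column has norm at most $2^{-u}$ after $u$ sweeps and is pruned once its norm is below $4a$. ∎

### C.7 PROOF OF LEMMA C.2.3

(i) Condition on $Z$. For any $y$ and $x<1$, the event $\|X-y\|\le x$ lies in a cap of angular radius $\arcsin x$. The substitution $\sin\phi=x\sin\psi$ gives

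$$\int_0^{\arcsin x}\sin^{d-2}\phi\,d\phi\le x^{d-1}\int_0^{\pi/2}\sin^{d-2}\psi\,d\psi .$$

Hence $\Pr(\|X-y\|\le x)\le x^{d-1}$ for all $x\ge0$. Put $n=(d-1)/2\ge1$ and $\lambda=n/\Delta^2$. By Stirling's bound,

$$\mathbb E\,e^{-\lambda\|X-y\|^2}\le\int_0^\infty(s/\lambda)^ne^{-s}\,ds=\lambda^{-n}\Gamma(n+1)\le2\sqrt d\;\Delta^{2n}e^{-n}.$$

Let $\hat X$ be the estimate. Apply the Donsker–Varadhan inequality $\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu f-\ln\mathbb E_{\mu'}e^f$ to the conditional joint law of $(X,Y)$ and the product of its marginals, with $f=-\lambda\|X-\hat X\|^2$. After averaging over $Z$, the information in nats is at least $-n-\ln(2\sqrt d\,\Delta^{2n}e^{-n})$. This is the claim.

(ii) We may assume $\sigma_p>0$. Write $A=\sum_i\sigma_ix_iy_i^\top$, and let $\hat A$ be the estimate of $UA$. The numbers $e_i^2=\mathbb E\|\hat Ay_i-\sigma_iUx_i\|^2$ satisfy $\sum_ie_i^2\le m\Delta^2$.

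Given $U|_E$ and $Ux_1,\dots,Ux_{i-1}$, the vector $Ux_i$ is uniform on the unit sphere of a subspace of dimension at least $D'+1$. Part (i) and the nonnegativity of information give

$$\mathsf I(Ux_i;Y\mid U|_E,Ux_1,\dots,Ux_{i-1})+\log(2\sqrt D)\ge D'\log(\sigma_i/e_i).$$

Sum over $i\le p$ by the chain rule, and use $\prod_{i\le p}e_i\le(m\Delta^2/p)^{p/2}$. ∎

### C.8 PROOF OF LEMMA C.2.4

Put $D'=D-m\ge5D/6$. Since $\log(2\sqrt D)\le D'$ and $2\sqrt2\le3$, the bound of Lemma C.2.3(ii) is at least

$$D'\sum_{i\le p}\log\frac{\sigma_i}{3\Delta} \tag{5}$$

whenever $p$ is at least half the number of columns.

**Step 1: Rounding cannot create much volume.** Let $B'$ be a separated list of $n\le m$ columns. Let each column of $A'$ be within $a$ of the corresponding column of $B'$. Put $e_i=|\sigma_i(A')-\sigma_i(B')|$. Mirsky's inequality gives

$$\sum_ie_i^2\le\|A'-B'\|_F^2\le na^2 .$$

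The $i$-th diagonal entry of $(B'^\top B')^{-1}$ is the inverse squared distance of column $i$ from the span of the others. Hence $\sum_i\sigma_i(B')^{-2}\le n/(4a)^2$.

Let $p$ be the number of singular values of $A'$ above $a$. For $i>p$ we have $\sigma_i(B')\le a+e_i$. By Cauchy–Schwarz,

$$n-p\le\sum_i\frac{a+e_i}{\sigma_i(B')}\le2a\sqrt n\cdot\frac{\sqrt n}{4a}=\frac n2 .$$

Moreover, $\sigma_i(B')\le\max\{\sigma_i(A'),a\}\,(1+e_i/a)$, and $\prod_i(1+e_i/a)\le2^n$ by the AM–GM inequality. Therefore

$$\sum_{i\le p}\log\frac{\sigma_i(A')}a\ge\log\frac{\operatorname{vol}(B')}{a^n}-n=v(B')+n .$$

For $\Delta\le a/3$, the quantity (5) for $A'$ is thus at least

$$D'\Big(v(B')+n+\frac n2\log\frac a{3\Delta}\Big). \tag{6}$$

**Step 2: The cost of the competitor's accuracy.** Take $B'=B$, and let $A'$ consist of the unrounded vectors $2^{-u}g_t$ and $g_t$. With $\Delta=\delta$ we have $\log\frac a{3\delta}\ge h-5$, so

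$$\mathsf I(U;Y)\ge D'\Big(v(B)+m+\frac m2(h-5)\Big). \tag{7}$$

**Step 3: The cost of the attenuated columns.** Split $B$ into the $j$ attenuated columns $B_{\rm old}$ and the rest, $B_{\rm new}$. Let $E=\operatorname{span}B_{\rm new}$, and let $\Pi$ project onto $E^\perp$. The list $\Pi B_{\rm old}$ is separated, and

$$v(B)=v(B_{\rm new})+v(\Pi B_{\rm old}).$$

The columns of $UB_{\rm new}$ are estimated with root mean squared error at most $\delta+a\le2a$. Using all singular values in (5),

$$\mathsf I(U|_E;Y)\ge D'\big(v(B_{\rm new})-m\big).$$

Given $U|_E$, the projection $U\Pi U^\top$ is known. So each $U\Pi(2^{-u}g_t)$ can be estimated with root mean squared error at most $2^{-u}\delta$. Applying (6) to $B'=\Pi B_{\rm old}$ gives

$$\mathsf I(U;Y\mid U|_E)\ge D'\big(v(\Pi B_{\rm old})+ju/2\big).$$

Both bounds are trivial when the block in question is empty. By the chain rule,

$$\mathsf I(U;Y)\ge D'\big(v(B)-m+ju/2\big). \tag{8}$$

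**Step 4: Combination.** Take $3/4$ of (7) and $1/4$ of (8):

$$\mathsf I(U;Y)\ge D'\Big(v(B)+\frac{3h-11}8\,m+\frac{ju}8\Big).$$

The columns have norm at most 1, so $v(B)\le m\log(5/a)\le D$. Hence $D'v(B)\ge Dv(B)-mD$, and

$$\mathsf I(U;Y)-\operatorname{size}(B)\ge D\Big[\Big(\frac{5(3h-11)}{48}-8\Big)m+\frac{5ju}{48}\Big].$$

For $h\ge40$, the right side is at least $\frac D{16}(mh+ju)$. ∎

### C.9 PROOF OF LEMMA C.2.5

Put $M=I+C/\gamma$. For a subspace $V$ with projection $\Pi_V$, put $Z_V=(1/\zeta-1)\Pi_V$, and define

$$\Psi(M,V)=\ln\frac{\det(M+Z_V)}{\det(I+Z_V)}=\ln\det\Big(I+\frac1\gamma\,C^{1/2}(I+Z_V)^{-1}C^{1/2}\Big).$$

Initially $\Psi=0$. Three operations change it.

**The schedule moves.** Pass from $V_{t-1}$ to $V_{t-1}\cap V_t$, and then to $V_t$. By the first expression for $\Psi$, dropping a dimension raises $\Psi$ by at most $\ln(1/\zeta)$. By the second, enlarging $V$ cannot raise it. The total number of dropped dimensions is $\operatorname{moves}(\mathcal V)-\dim V_T$.

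**An update is inserted.** Let $M^+=M+g_tg_t^\top/\gamma$. Since $M\succeq I$, the potential rises by

$$\ln\Big(1+\frac{g_t^\top(M+Z_{V_t})^{-1}g_t}\gamma\Big)\le\ln\Big(1+\frac{\operatorname{dist}(g_t,V_t)^2+\zeta}\gamma\Big).$$

The matrix $M$ is the identity on $P_t^\perp$, so $g_t^\top M^{-1}g_t>\varepsilon^2$. Hence $\ln\det M$ rises by at least $\ln(1+\varepsilon^2/\gamma)$.

**The matrix is attenuated.** Put $\mu_t=1+s/\gamma$, and let $M'$ be the value of $M$ after (3). If $s=0$, then $M'=M^+$. Otherwise $M'=M^+/\mu_t$ on the $(R+1)$-dimensional range of $C+g_tg_t^\top$, and both matrices are the identity on its complement. In either case $\ln\det M$ falls by $(R+1)\ln\mu_t$, and $M'^{-1}\preceq\mu_t(M^+)^{-1}$.

For an orthonormal basis $O$ of $V_t$,

$$\det(M+Z_{V_t})=\det M\cdot\det\big(I+(1/\zeta-1)\,O^\top M^{-1}O\big).$$

The second factor grows by at most $\mu_t^k$. Thus $\Psi$ falls by at least $q\ln\mu_t$.

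At the end, $\Psi\ge\ln\det M_{\rm end}-\dim V_T\cdot\ln(1/\zeta)$. Let $X$ be the bracket in the lemma. Adding up the changes in $\Psi$ and in $\ln\det M$ gives

$$\ln\det M_{\rm end}+q\sum_{t\in\mathcal F}\ln\mu_t\le X,$$

$$|\mathcal F|\ln(1+\varepsilon^2/\gamma)\le\ln\det M_{\rm end}+(R+1)\sum_{t\in\mathcal F}\ln\mu_t .$$

Since $\ln\det M_{\rm end}\ge0$, the last right side is at most $\alpha X$. ∎

### C.10 PROOFS OF THEOREMS

#### C.10.1 PROOF OF THEOREM C.3.1

Rounds that use step 2 cost at most $c_{\rm sub}T$ bits in total, so it remains to bound step 3. Fix any admissible competitor, and let $\Lambda$ be its expected total cost.

(a) Cut the rounds into stretches that end at the flushes, followed by a last stretch. Let $B$ be the list at the end of a stretch, before any flush, and let $r_1,\dots,r_m$ be its Gram–Schmidt residuals. Step 3 costs at most $\operatorname{size}(B)$ bits in this stretch.

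The competitor's outputs $Y$ in the stretch estimate the columns of $UB$ with root mean squared error at most $\delta+a\le\Delta:=(1-0.9\nu)\varepsilon$. Since $r_i>(1-0.2\nu)\varepsilon$, we have

$$w:=\sum_i\log(r_i/\Delta)\ge\nu m .$$

Lemma C.2.3(ii) with $p=m$, together with (2), gives

$$\mathsf I(U;Y)\ge\frac{Dw}2-\frac m2\log(4D)\ge\frac{Dw}4 .$$

On the other hand,

$$\operatorname{size}(B)\le D\Big(w+m\log\frac{320}\nu\Big)\le\frac{Dw}\nu\log\frac{640}\nu\le K\,\mathsf I(U;Y).$$

Suppose that the stretch ends in a flush, and let $\Lambda'$ be the competitor's cost in it. Then $\operatorname{size}(B)>S$, while Lemma C.2.2 gives $\operatorname{size}(B)\le S/2+K\Lambda'$. Hence $\operatorname{size}(B)\le2K\Lambda'$. For the last stretch, Lemma C.2.2 applied from round 1 gives $\operatorname{size}(B)\le K\Lambda$. The total is at most $3K\Lambda$.

(b) We follow the potential $v(B)$.

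- An insertion has $r>8a$ and raises $v$ by $\log(r/4a)>1$. It costs at most $D(\log(r/4a)+7)\le8D\log(r/4a)$ bits.
- A deletion raises $v$.
- A halving is always applied to a separated list, and $\|Q(b')-b'\|=0$ for a grid point $b'$, so $\|Q(b'/2)-b'/2\|\le a/2$. The distance $d\ge4a$ of the column from the span of the others becomes at least $d/2-a/2\ge3d/8$. So the columns stay independent, and $v$ falls by at most $\log(8/3)<3/2$.

Step 3 therefore costs at most

$$8D\,v(B_{\rm end})+12D\cdot\#\{\text{halvings}\}. \tag{9}$$

By Lemmas C.2.2 and C.2.4, $Dv(B_{\rm end})\le\operatorname{size}(B_{\rm end})\le\Lambda$.

A *phase* begins whenever all columns are marked old. Let phase $p\ge1$ begin in round $t_p$. Put $t_0=0$, and put $t_{p+1}=T$ for the last phase. Every column present in phase $p$ was inserted in a round of the window $(t_{p-1},t_{p+1}]$. Let $\Lambda_p$ be the competitor's cost in that window. Each round lies in at most two windows, so $\sum_p\Lambda_p\le2\Lambda$.

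Number the sweeps of phase $p$ by $u=0,1,\dots$, and let $j_u\ge1$ be the number of old columns when sweep $u$ starts. At that moment the list is separated, its size exceeds $S$, and each old column equals some $Q(2^{-u}g_t)$. Lemmas C.2.2 and C.2.4, with $m\ge j_u$, give

$$S+\Lambda_p\ge S+\frac D{16}\,j_u(h+u).$$

A surviving old column has norm between $4a$ and $2^{-u}$, so $u\le\log(1/\varepsilon)+2$. Since $h+\log(1/\varepsilon)=Jh$,

$$D\sum_uj_u\le16\Lambda_p\sum_u\frac1{h+u}\le16\Lambda_p\ln\frac{Jh+2}{h-1}\le16\Lambda_p\ln(2J).$$

Sweep $u$ makes at most $j_u$ halvings. So (9) is at most $8\Lambda+384\ln(2J)\Lambda\le400\ln(2J)\Lambda$. In both parts, take the infimum over competitors. ∎

#### C.10.2 PROOF OF THEOREM C.3.2

In this proof, put

$$b^*=\lceil D\log(3/\delta)\rceil,\qquad b=(D-1)\log\frac1{2\varepsilon},\qquad k=\lfloor S/b^*\rfloor,\qquad n=\lceil(1+1/J)S/b\rceil .$$

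We have $b<b^*\le D\log(4/\delta)\le S/J$. Since $h\ge1$ and $D\ge J$, we also have $b/b^*\ge(1-1/J)(1-4/J)\ge1-5/J$. Hence $k<n$ and

$$\frac kn\ge\frac{(1-1/J)(1-5/J)}{1+2/J}\ge1-\frac8J .$$

Draw independent uniform unit vectors $X_1,\dots,X_n$ and independent uniform indices $i_1,i_2,\dots$ in $\{1,\dots,n\}$. Set $g_t=X_{i_t}$.

**The online cost.** Condition on $i_1,\dots,i_{t-1}$. The $X_i$ are independent, so $\sum_i\mathsf I(X_i;z_t,\omega)\le S$. Given also $i_t=i$, Lemma C.2.3(i) gives $\mathsf I(X_i;z_t,\omega,c_t)\ge b$. Thus the expected length of $c_t$ is at least $b-\mathsf I(X_i;z_t,\omega)$. The index $i_t$ is independent of the vectors, the state and $\omega$. Averaging over it,

$$\mathbb E|c_t|\ge b-\frac Sn\ge\frac b{J+1}\ge\frac{b^*}{2J}.$$

**The offline cost.** A point of a $\delta$-net of the unit ball takes $b^*$ bits, so $k$ such points fit in memory. Cut time greedily into maximal blocks with at most $k$ distinct indices. At the start of a block, the sender installs $k$ vectors that include all those requested in the block. After the first block, this replaces at most $n-k$ vectors. The schedule is built into the receiver, and the code works for every rotation.

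The block lengths are independent and identically distributed, with mean

$$\sum_{i=1}^k\frac n{n-i}\ge n\ln\frac n{n-k}\ge n\ln\frac J8\ge\frac n2\ln J .$$

By the elementary renewal theorem and $n-k\le8n/J$, the cost $\Lambda$ of this code satisfies $\mathbb E\Lambda\le17b^*T/(J\ln J)$ for large $T$.

Since $b^*/J\ge D$, the expected online cost is at least

$$\frac{DT}4+\frac{b^*T}{4J}\ge\frac{DT}4+\frac{\ln J}{68}\,\mathbb E\Lambda .$$

Some realization of $\mathbf g$ satisfies the same inequality, and $\Lambda\ge\mathrm{Bit}^*_{S,\delta}(\mathbf g)$. ∎

#### C.10.3 PROOF OF THEOREM C.3.3

Apply Lemma C.2.5 to an optimal schedule. Take $\zeta=\nu\varepsilon^2/(4\alpha)$ in (a), and $\zeta=\delta^2$ in (b). In both cases $1+2/\gamma\le1/\zeta$, so an update that the schedule fails to cover contributes at most $\ln(1/\zeta)$. Hence

$$|\mathcal F|\Big[\ln\Big(1+\frac{\varepsilon^2}\gamma\Big)-\frac{\alpha(\delta^2+\zeta)}\gamma\Big]\le\alpha\ln\frac1\zeta\cdot\mathrm{Full}^*_{k,\delta}(\mathbf g).$$

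In (a), the bracket is at least $\frac\nu2(1-\frac\nu4)-\frac\nu2(1-\frac{3\nu}4)=\frac{\nu^2}4$. In (b), it is at least $\ln(\varepsilon/\delta)-\frac12\ge\frac12\ln(\varepsilon/\delta)$, and $\ln(1/\zeta)=2\ln(1/\delta)$. ∎

#### C.10.4 PROOF OF THEOREM C.3.4

(a) Fix a subspace $W$ of dimension $R+1$. In each round, choose $g_t\in W\cap P_t^\perp$ with

$$\|g_t\|^2=\min\{1,\alpha\delta^2/\beta\}>\varepsilon^2 .$$

Every round is then full.

Now let $V$ be an independent, uniformly random $k$-dimensional subspace of $W$. Lemma 2.2 of Dasgupta & Gupta (2003) states the following. For $\beta>1$, the squared projection of a unit vector of $\mathbb R^{R+1}$ onto a random $q$-dimensional subspace is at least $\beta q/(R+1)$ with probability at most $\exp(-\frac q2(\beta-1-\ln\beta))$. Applied to the complement of $V$ in $W$, this bounds $\Pr(\operatorname{dist}(g_t,V)>\delta)$ for each $t$. So some constant schedule has the stated cost.

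(b) Fix a subspace $W$ of dimension $R+q=k+2q-1$. Put

$$r=2\varepsilon\sqrt\alpha,\qquad \Gamma=1+\frac r\delta,\qquad n=1+\Big\lfloor\frac{\ln(1/(2r))}{\ln\Gamma}\Big\rfloor .$$

The hypotheses give $2r\le\sqrt\varepsilon$ and $2\le\Gamma\le(\varepsilon/\delta)^2$. Hence $n\ge\max\{1,(J-1)/4\}\ge J/5$.

A *chain* consists of the $n$ updates $x_i=\Gamma x_{i-1}+\xi_i$, where $x_0=0$ and the $\xi_i$ are independent and uniform on the sphere of radius $r$ in $W$. We have

$$\|x_i\|\le2r\Gamma^{i-1}\le1,\qquad \|x_i-\Gamma^{i-n}x_n\|\le\frac r{\Gamma-1}=\delta .$$

So one line covers a whole chain.

A *block* consists of $k$ independent chains, and is covered by a $k$-dimensional subspace of $W$. Changing from one such subspace to another costs at most $\min\{k,2q-1\}\le3k/\alpha$ moves. With $p\ge3\alpha$ independent blocks,

$$\mathrm{Full}^*_{k,\delta}(\mathbf g)\le k+\frac{3kp}\alpha\le\frac{10kp}{3\alpha}.$$

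Consider a round whose update is $x+\xi$, where $x$ is determined by the past. Condition on the past and on $P_t$. Let $\Pi$ project onto a $q$-dimensional subspace of $W\cap P_t^\perp$. The variable $Z=\|\Pi\xi\|^2$ satisfies

$$\mathbb EZ=\frac{r^2q}{R+q}\ge2\varepsilon^2,\qquad \mathbb EZ^2=\frac{r^4q(q+2)}{(R+q)(R+q+2)}\le3(\mathbb EZ)^2 .$$

The Paley–Zygmund inequality gives $\Pr(Z>\varepsilon^2)\ge1/12$. On this event, at least one of $x+\xi$ and $x-\xi$ is farther than $\varepsilon$ from $P_t$. By symmetry, the round is full with probability at least $1/24$.

The expected number of full rounds is therefore at least $pkJ/120$, and some fixed sequence attains this value. Divide by the offline bound and let $p$ grow. ∎

### C.11 PROOFS OF COROLLARIES

#### C.11.1 PROOF OF COROLLARY C.4.1

In Lemma C.2.5, let every $V_t$ with $t\ge1$ be the span of the top $k$ left singular vectors, and take $\zeta=\nu\varepsilon^2/(4\alpha)$. Using $x-x^2/2\le\ln(1+x)\le x$,

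$$|\mathcal F|\,\frac\nu2\Big(1-\frac\nu2\Big)\le\alpha k\ln\frac1\zeta+\frac{\alpha\nu}{2\varepsilon^2}\sum_{r>k}\sigma_r^2 .$$

This gives (4), because $1/(1-\nu/2)\le1+\nu\le2$.

For the converse, use the updates of Section C.10.4(a) with norm slightly above $\varepsilon$. All $T$ rounds are full. The updates lie in $R+1$ dimensions, so $\rho_k\le1/\alpha$. Let $T\to\infty$, and then let the norm decrease to $\varepsilon$. ∎

#### C.11.2 PROOF OF COROLLARY C.4.2

We have $\|g_t\|\le1$, so the bounds on $|\mathcal F|$ hold on every sample path. The applied vector $\hat g_t$ satisfies $\|\hat g_t\|\le1$ and $\|\hat g_t-g_t\|\le\varepsilon$.

Local iterates stay within $\eta\tau G$ of $w_t$. Writing $\mathbb E_t$ for expectation given the past, smoothness gives $\|G\,\mathbb E_tg_t+\nabla F(w_t)\|\le L\eta\tau G$. Therefore

$$G\,\langle\nabla F(w_t),\mathbb E_t\hat g_t\rangle\le-\tfrac12\|\nabla F(w_t)\|^2+\tfrac12(L\eta\tau+\varepsilon)^2G^2 .$$

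Insert this into

$$F(w_{t+1})\le F(w_t)+\eta\tau G\,\langle\nabla F(w_t),\hat g_t\rangle+\tfrac L2(\eta\tau G)^2,$$

take expectations, and sum over $t$. ∎

## D HYPERPARAMETERS USED IN THE ALGORITHMS

Algorithm 1 with attenuation needs only $\varepsilon$ and $S$. With flushing it also needs $\nu$. Algorithm 2 needs $\varepsilon$, $R$ and $\gamma$, and stores $R$ vectors with their singular values. The choice $\gamma=4\varepsilon^2$ gives Theorem C.3.3(a) for all pairs $(k,\delta)$ with $\alpha\delta^2\le\varepsilon^2/2$ at once. Neither algorithm needs $T$, a warm-up period or a refresh interval.

## E FURTHER DISCUSSION

The two cost models behave very differently when resources are equal. If whole vectors are stored and $R=k$, the optimal ratio at high accuracy is $\Theta(kJ)$. Unlike in paging, randomization does not reduce it. If memory is counted in bits, the ratio drops to $\Theta(\log J)$. Attenuation achieves this by removing one digit from many old directions at a time, so a direction that returns costs little to restore.

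Theorem C.3.1(a) also limits what a more elaborate compressor can achieve. Suppose that any rotation-invariant method compresses a sequence well with little memory. Then a streaming subspace does so too, up to constant factors and the cost of its coordinates.

Some gaps remain. The constants have not been optimized, and the factor $2^{40}$ makes Theorem C.3.1(b) an asymptotic statement. The dependence on $\nu$ in Theorems C.3.1(a) and C.3.3(a) is not shown to be optimal. Compressors that use the layer structure of a network would need a benchmark with a smaller symmetry group.
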